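\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Statistical and Computational Limits of Nonparametric Functional Regression with Functional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a bounded, $\alpha$-H\"older regression function with values in a Hilbert space from weakly dependent data. The predictors are an unknown Lipschitz function of Gaussian innovations, with weights of order $j^{-\tau}$, $\tau>1$. A Nadaraya-Watson estimate has integrated squared risk $O((\log n)^{-\alpha(\tau-1)})$, and we show that this rate is minimax for predictors in $C[0,1]$. For predictors in an infinite-dimensional Hilbert space the minimax rate is the faster $(\log n)^{-\alpha\tau}$, for scalar and functional responses alike, and the slower rate is a computational limit. Without any complexity assumption, we prove that it is the best rate for procedures that make polynomially many statistical queries of inverse polynomial accuracy. Assuming that exponentially secure local pseudorandom generators with linear stretch exist, the minimax risk of estimates that can be evaluated by a circuit of size $S$ is of order $(\log n)^{-\alpha\tau}+(\log S)^{-\alpha(\tau-1)}$. Under that assumption the Nadaraya-Watson estimate is rate optimal among all estimates of polynomial size.
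\end{abstract}

\section{Introduction}
Nonparametric regression on a functional predictor is mostly done by local averaging, and its accuracy is described by small ball probabilities \cite{ferraty06}. Lian \cite{lian12} developed this theory for responses in a Hilbert space and for dependent data. He obtained almost sure rates for the nearest neighbor and Nadaraya-Watson estimates under an Orlicz norm version of the $m$-approximability of H\"ormann and Kokoszka \cite{hormann10}, in which each observation is a function of a sequence of independent innovations. For typical infinite-dimensional predictors the resulting rates are powers of $\log n$; see also \cite{chowdhury16}. One would like to know whether such slow convergence is a defect of local averaging or a feature of the problem.

The existing answers point in different directions. Lower bounds in terms of small ball probabilities hold at a fixed point \cite{mas12}, and kernel estimates are optimal if nothing but a metric entropy bound is known about the predictors \cite{meister16}. On the other hand, Liu \cite{liu26}, settling a question raised in \cite{adcock25}, recently showed that a Hermite series has a smaller integrated risk when the predictor has independent Gaussian or uniform coordinates with known laws in a known basis. The method depends on that knowledge. The law of a nonlinear functional time series is an unknown image of the law of its innovations. In general it is not a product measure, and neither the innovations nor an orthogonal basis is available to the statistician.

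In this paper we answer the question for predictors that are an unknown Lipschitz function of Gaussian innovations with weights of order $j^{-\tau}$. In $C[0,1]$, the Nadaraya-Watson estimate is minimax (Theorem \ref{thm:nw}). In a Hilbert space it can be improved by a power of $\log n$, without knowing the representation or observing the innovations (Theorem \ref{thm:minimax}). The improvement, however, cannot be had at polynomial cost. We prove this unconditionally in the statistical query model (Theorem \ref{thm:sq}), and for general circuits under a cryptographic assumption, where we find the whole trade-off between sample size and circuit size (Theorem \ref{thm:size}). For a Lipschitz regression function on a Hilbert space the optimal risk is of order $(\log n)^{-e}$ with the following exponents $e$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & scalar response & functional response\\
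\hline
known Gaussian law \cite{liu26} & $\tau+1$ & $\tau$\\
unknown representation & $\tau$ & $\tau$\\
the same, at polynomial cost & $\tau-1$ & $\tau-1$\\
\hline
\end{tabular}
\end{center}
We are not aware of an earlier gap between statistical and computational rates in nonparametric functional regression.

Several ingredients come from other work. Hermite approximation of Lipschitz maps is studied in \cite{adcock24,bizeul25,liu26}, and we obtain it by the noise sensitivity argument of \cite{klivans08}. One of our lower bounds modifies the tensor construction of \cite{liu26}. Fitting a smooth image of a fixed law is the principle of generative modelling, see for example \cite{schreuder21}. Pseudorandom generators were used in \cite{bubeck19} to produce well separated classes that are hard to tell apart, and in \cite{chen22} to produce generative models that fool all small networks. Noisy sparse linear equations are a classical source of hardness \cite{alekhnovich03,mossel06}. We use a version on the torus, which is a Lipschitz function of Gaussian variables.

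Throughout, $C$ and $c$ are positive constants that may change from line to line and depend only on the constants in the assumptions and on fixed tuning constants. We write $a\asymp b$ if $cb\le a\le Cb$, and $\|\cdot\|_p$ for the $L^p$ norm of a random element.

\section{Optimal convergence rates of nonparametric estimates}
\subsection{On weakly dependent predictors with Gaussian innovations}
Let $\F$ be a separable semi-metric space with semi-metric $d$, and let $\Hs\neq\{0\}$ be a separable Hilbert space of finite or infinite dimension. We observe $(X_i,Y_i)\in\F\times\Hs$, $i=1,\ldots,n$, where $Y_i=r(X_i)+\epsilon_i$.

The innovations are $\xi_i=(\xi_{il})_{l\ge0}$, $i\in\mathbb{Z}$, with all $\xi_{il}$ independent and standard normal. Fix distinct pairs $(k_j,l_j)$, $j\ge1$, with $k_j\ge0$ and $l_j\ge1$, and weights $\lambda_1\ge\lambda_2\ge\cdots$. Put $Z_{ij}=\xi_{i-k_j,l_j}$ and $Z_i=(Z_{ij})_{j\ge1}$. Thus $Z_i$ lists, in order of importance, the present and past innovations that enter $X_i$. The coordinates $\xi_{i0}$ are left for the noise.

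\textit{Assumption 1: $\|r(x)\|\le B$ and $\|r(x)-r(x')\|\le Md(x,x')^\alpha$ for all $x,x'\in\F$, where $B,M>0$ and $0<\alpha\le1$.}

\textit{Assumption 2: For some $\tau>1$, $\gamma>0$ and $C_0$, we have $C_0^{-1}j^{-\tau}\le\lambda_j\le C_0j^{-\tau}$ and $\sum_{j:k_j\ge m}\lambda_j\le C_0m^{-2\gamma}$. Moreover $X_i=h(Z_i)$, where $h$ is defined on $\{z:\sum_j\lambda_jz_j^2<\infty\}$ and
\begin{equation}\label{eqn:lip}
d(h(z),h(z'))^2\le\sum_j\lambda_j(z_j-z_j')^2 .
\end{equation}
If $\F$ is a normed space, then also $\|h(0)\|\le C_0$.}

As in \cite{hormann10}, a superscript $(m)$ on a variable at time $i$ means that $\xi_{i-m},\xi_{i-m-1},\ldots$ are replaced by independent copies, new copies being taken for each $i$. The pairs $(X_i^{(m)},Y_i^{(m)})$ have the law of $(X_1,Y_1)$, and those with indices at least $m$ apart are independent.

\textit{Assumption 3: $\epsilon_i$ is a fixed measurable function of $(\xi_i,\xi_{i-1},\ldots)$, with $E(\epsilon_i|X_i)=0$, $\|\epsilon_i\|_4\le C_0$ and $\|\epsilon_i-\epsilon_i^{(m)}\|_2\le C_0m^{-\gamma}$.}

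The last bound holds with $\gamma=1$ for noise that is $L^4$-$m$-approximable in these innovations, because its left side is then summable and nonincreasing in $m$. The noise may influence later predictors.

\textit{Example 1. Transformed diffusions.} Let the $X_i$ be independent copies of $f(V(\cdot))\in L^2[0,1]$, where $dV=b(V)dt+dW$, $V(0)=0$, $W$ is a Brownian motion, and $f,b$ are unknown Lipschitz functions. Gronwall's inequality and the Karhunen-Lo\`eve expansion of $W$ give Assumption 2 with $\tau=2$.

\textit{Example 2. Nonlinear autoregressive predictors.} In a Hilbert space with orthonormal basis $(e_l)$, let $X_i=f(X_{i-1})+\sum_{l\ge1}l^{-\tau/2}\xi_{il}e_l$, where $f$ has Lipschitz constant $\rho<1$. By the Cauchy-Schwarz inequality, (\ref{eqn:lip}) holds with weight $\rho^kl^{-\tau}/(1-\rho)$ for $\xi_{i-k,l}$. The $j$th largest of these weights is of order $j^{-\tau}$.

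Let $Z$ be a copy of $Z_1$ independent of the data. From now on we denote its coordinates by $\zeta_1,\zeta_2,\ldots$. Let $X=h(Z)$, let $\mu$ be its law, and let $\varphi_x(s)=P(d(X,x)\le s)$ be the small ball probability. The next lemma collects what we need about the predictors. In it $\|\cdot\|_{\psi_2}$ is the Orlicz norm for $\psi_2(x)=e^{x^2}-1$, so by part (i) the predictors are $\psi_2$-$m$-approximable in the sense of \cite{lian12} when $\gamma>1$.

\begin{lem}\label{lem:basic} Suppose Assumptions 1, 2 and 3 hold.
\begin{enumerate}
\item[(i)] $\|d(X_i,X_i^{(m)})\|_{\psi_2}\le Cm^{-\gamma}$ and $\|Y_i-Y_i^{(m)}\|_2\le Cm^{-\alpha\gamma}$.
\item[(ii)] For all large $T$ there is a set $\Gamma\subset\F$ of at most $T$ points with $P(\dist(X,\Gamma)>C(\log T)^{-(\tau-1)/2})\le CT^{-c}$.
\item[(iii)] There is a constant $C_1$ such that, for all small $t>0$ and $H=C_1(\log(1/t))^{-(\tau-1)/2}$, we have $\mu\{x:\varphi_x(H/2)<2t\}\le Ct^c$.
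\item[(iv)] For each integer $D\ge1$ there is a space $\mathcal{P}_D$ of polynomials in $Z$, depending on $D$ only and of dimension at most $e^{4D}$, with the following property. If $F$ takes values in a separable Hilbert space, $0<\beta\le1$ and $\|F(z)-F(z')\|^2\le(\sum_j\lambda_j(z_j-z_j')^2)^\beta$, then $E\|F(Z)-\Pi F(Z)\|^2\le CD^{-\beta\tau}$, where $\Pi$ is the coordinatewise orthogonal projection on $\mathcal{P}_D$.
\end{enumerate}
\end{lem}
\textit{Proof.} (i) Let $s=\sum_{j:k_j\ge m}\lambda_j$, which we may take to be positive. By (\ref{eqn:lip}) and convexity, $E\exp\{d(X_i,X_i^{(m)})^2/(8s)\}\le E\exp\{\zeta_1^2/4\}<2$. The second bound follows from the first and Assumptions 1 and 3.

(ii) Let $D=\lfloor(\log T)/(4+\tau)\rfloor$ and $\Lambda=C_0D^{-\tau}$. We have $Ee^{|\zeta_1|}\le e^2$ and
\[
E\exp\Big\{\sum_{j>D}\frac{\lambda_j\zeta_j^2}{4\Lambda}\Big\}=\prod_{j>D}\Big(1-\frac{\lambda_j}{2\Lambda}\Big)^{-1/2}\le\exp\Big\{\frac{D}{2(\tau-1)}\Big\}.
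\]
So the set $\Omega=\{z:\sum_{j\le D}|z_j|\le3D,\ \sum_{j>D}\lambda_jz_j^2\le CD^{1-\tau}\}$ has probability at least $1-2e^{-D}$. Partition $\R^D$ into boxes with sides $(j/D)^{\tau/2}$, $j\le D$. Each has volume at least $e^{-\tau D/2}$. Those that meet the projection of $\Omega$ lie in the $\ell^1$ ball of radius $4D$, whose volume is at most $(8e)^D$, so there are at most $e^{(4+\tau)D}\le T$ of them. Two points of $\Omega$ above the same box satisfy $\sum_j\lambda_j(z_j-z_j')^2\le CD^{1-\tau}$. Choose one point above each box and let $\Gamma$ consist of their images under $h$.

(iii) Apply (ii) with $T=t^{-1/2}$ and choose $C_1$ so that the radius there is $H/4$. The balls of this radius around $\Gamma$ that have mass less than $2t$ have total mass at most $2\sqrt t$. Any $x$ in one of the other balls has $\varphi_x(H/2)\ge2t$.

(iv) Put $a(u)=\min\{u^{-1/2},u^{-2}\}$, $b(u)=-\log(1-e^{-a(u)})$ and $t_j=b(j/D)/D$. Let $\mathcal{P}_D$ be spanned by the Hermite products whose multi-index $\nu$ satisfies $t\cdot\nu\le1$. Since $a$ decreases and has integral 3, their number is at most
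\[
e^D\sum_\nu e^{-Dt\cdot\nu}=\exp\Big\{D+\sum_ja(j/D)\Big\}\le e^{4D}.
\]
Let $Z'$ have coordinates $e^{-t_j}\zeta_j+(1-e^{-2t_j})^{1/2}\zeta_j''$, with new independent standard normal $\zeta_j''$. If $F_\nu$ are the coefficients of $F$ in the orthonormal Hermite basis, then
\[
E\|F(Z)-F(Z')\|^2=2\sum_\nu(1-e^{-t\cdot\nu})\|F_\nu\|^2\ge E\|F(Z)-\Pi F(Z)\|^2 .
\]
By Jensen's inequality the left side is at most $(2\sum_j\lambda_jt_j)^\beta$. Now $b(u)\le2\exp\{-u^{-1/2}\}$ for $u\le1$ and $b(u)\le\log(2u^2)$ for $u\ge1$. Hence $u^{-\tau}b(u)\le C\min\{1,u^{-(1+\tau)/2}\}$, and $\sum_j\lambda_jt_j\le CD^{-\tau}$. $\Box$

\subsection{Nonparametric estimates and minimax rates}
Keep the pairs $(k_j,l_j)$, the weights and all constants fixed. Let $\M$ be the class of models, that is, of choices of $r$, $h$ and the noise, satisfying Assumptions 1, 2 and 3. The loss and the minimax risk are
\[
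L(f)=\int\|f(x)-r(x)\|^2\,\mu(dx),\qquad R_n=\inf_{\hat r}\sup_{\M}EL(\hat r).
\]
All results are for sufficiently large $n$. Every lower bound below remains true if the noise is any fixed i.i.d.\ sequence allowed by Assumption 3 and independent of the predictors, zero noise included.

We use the Nadaraya-Watson estimate with kernel $K(u)=(1-u)_+$ and a denominator bounded away from zero,
\begin{equation}\label{eqn:nw}
\tilde r(x)=\frac{n^{-1}\sum_iK(d(X_i,x)/H)Y_i}{\max\{n^{-1}\sum_iK(d(X_i,x)/H),\,t\}} .
\end{equation}
Here $t=n^{-\kappa}$ for a fixed $0<\kappa<\min\{\alpha\gamma/2,1/4\}$, and $H$ is as in Lemma \ref{lem:basic} (iii).

\begin{thm}\label{thm:nw}
For every $\F$ and $\Hs$ we have $\sup_\M EL(\tilde r)\le C(\log n)^{-\alpha(\tau-1)}$. If $\F=C[0,1]$ with the supremum norm, then $R_n\asymp(\log n)^{-\alpha(\tau-1)}$.
\end{thm}

So no better rate is valid in all semi-metric spaces. \textit{In the rest of this section $\F$ is an infinite-dimensional separable Hilbert space.} By Lemma \ref{lem:basic} (iv), both $X$ and $r(X)$ are then close to polynomials in the unobserved $Z$. We list the possible pairs of polynomials, solve the regression problem for the artificial population that each pair generates, and let the data choose among the solutions. Put
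\[
m=\lfloor\sqrt{n/2}\rfloor,\qquad D=\lfloor(\log m)/32\rfloor,\qquad J=\lceil m^{1/4}\rceil .
\]
\begin{enumerate}
\item[(a)] Let $U:\F\to\R^J$ give the scores on $J$ leading orthonormal eigenvectors of $m^{-1}\sum_{i=1}^mX_{im}\otimes X_{im}$. Define $V:\Hs\to\R^J$ likewise from the responses, adding zeros if $\dim\Hs<J$.
\item[(b)] In the space $(\mathcal{P}_D)^J$ of $\R^J$-valued polynomials with the $L^2$ norm, let $\mathcal{N}$ be a smallest $1/m$-net of the ball of radius $m$. For $p,q\in\mathcal{N}$, let $f_{p,q}$ minimize $E\|f(p(Z))-q(Z)\|^2$ over all $f:\R^J\to\R^J$ that satisfy the bounds in Assumption 1. A minimizer exists by the Arzel\`a-Ascoli theorem. This step uses no data.
\item[(c)] Among the maps $f(x)=V^*f_{p,q}(Ux)$, let $\hat r$ minimize $\sum_{i=m+1}^{2m}\|Y_{im}-f(X_{im})\|^2$.
\end{enumerate}

\begin{thm}\label{thm:minimax}
If $\F$ is an infinite-dimensional Hilbert space, then for every $\Hs$,
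\[
R_n\asymp\sup_\M EL(\hat r)\asymp(\log n)^{-\alpha\tau}.
\]
If $\hat r$ is recomputed only when $n$ is a power of two, then $L(\hat r)=O((\log n)^{-\alpha\tau})$ almost surely, for every model in $\M$.
\end{thm}

\begin{rmk}
The estimate $\hat r$ uses $\alpha$, $M$ and $B$. It does not use $h$, the weights, the lags, $\tau$ or $\gamma$. For $\alpha=1$ and $\dim\Hs=\infty$ it attains the rate that is optimal for independent data with a known Gaussian law \cite{liu26}. For a scalar response that rate is $(\log n)^{-\tau-1}$, so in this case not knowing $h$ costs a factor of order $\log n$.
\end{rmk}

\subsection{On the cost of improving the Nadaraya-Watson estimate}
Step (c) compares a number of candidates that is far more than polynomial in $n$. We now show in two ways that a superpolynomial cost is unavoidable.

\textbf{Statistical queries.} The model of \cite{kearns98,feldman17} describes methods that see the data only through averages. A \textit{$Q$-query procedure} is given the point $x$ and makes at most $Q$ successive queries. A query is a measurable map $\phi$ from $\F\times\Hs$ to a separable Hilbert space, with $\|\phi(x',y)\|\le1+\|y\|$. It may depend on $x$ and on the earlier answers. The answer is any vector within distance $1/Q$ of $E\phi(X_1,Y_1)$. The procedure then returns an estimate of $r(x)$, and no limit is placed on its other computations. We let the queries depend on $x$ so that local methods are included. For instance, (\ref{eqn:nw}) needs two queries.

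Let $R^{\rm sq}_Q$ be the infimum over such procedures of the supremum of the loss $L$ over $\M$ and over all admissible ways of answering.

\begin{thm}\label{thm:sq}
If $\F$ is an infinite-dimensional Hilbert space, then for every $\Hs$ and all large $Q$,
\[
R^{\rm sq}_Q\asymp(\log Q)^{-\alpha(\tau-1)} .
\]
This order is attained by the two-query version of (\ref{eqn:nw}) with $t=Q^{-1/2}$.
\end{thm}

Taking $Q=n^a$ with any fixed $a$, polynomially many averages give no better rate than Theorem \ref{thm:nw}, even if they are far more accurate than those of a sample of size $n$.

\textbf{General estimates.} Theorem \ref{thm:sq} does not cover methods that work with individual observations. For these we restrict only the cost of evaluating the fitted function. We say that $f:\F\to\Hs$ has \textit{size at most $S$} if $f(x)=\sum_lo_l(x)u_l$, where the $u_l\in\Hs$ are fixed and the $o_l$ are the output bits of a Boolean circuit of fan-in two with at most $S$ inputs, gates and outputs. Each input is a bit of the form
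\begin{equation}\label{eqn:bits}
I\{w(x)\ge0\}\quad\mbox{or}\quad\lfloor w(x)\rfloor\bmod2,\qquad w(x)=b+\langle x,v\rangle+b'\|x\|^2,
\end{equation}
with its own $b,b'\in\R$ and $v\in\F$. The circuit can therefore read any binary digit of a coordinate of $x$, or of its squared distance to a stored curve. Let $R_{n,S}$ be the minimax risk over estimates whose realizations have size at most $S$. The circuit and all its parameters may depend on the data in an arbitrary measurable way.

\textit{Assumption 4: There are $\ell$ and $c_0>0$ such that, for all large $D$, some map $G:\{\pm1\}^D\to\{\pm1\}^{12D}$ has the following properties. Each output depends on at most $\ell$ inputs. For every Boolean circuit with at most $2^{c_0D}$ gates, the probabilities of accepting $G(s)$, with $s$ uniform, and of accepting a uniform string differ by at most $1/4$.}

This assumption is unproved. It holds if there is an exponentially secure local pseudorandom generator with any linear stretch, since a bounded number of compositions gives the factor 12. Local generators with linear stretch are studied in \cite{applebaum08}. Exponentially secure ones exist if there is an exponentially hard, locally computable, regular one-way function \cite{applebaum17}.

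\begin{thm}\label{thm:size}
Let $\F$ be an infinite-dimensional Hilbert space and suppose Assumption 4 holds. Then for every $\Hs$ and all large $n$ and $S$,
\[
R_{n,S}\asymp(\log n)^{-\alpha\tau}+(\log S)^{-\alpha(\tau-1)} .
\]
The upper bound does not need Assumption 4.
\end{thm}

\begin{cor}\label{cor:poly}
Under the conditions of Theorem \ref{thm:size}, estimates of size $S_n$ can attain the minimax rate if and only if $\liminf_n(\log S_n)/(\log n)^{\tau/(\tau-1)}>0$. For every sufficiently large fixed $a$, a rounded version of $\tilde r$ is rate optimal among estimates of size at most $n^a$.
\end{cor}
\textit{Proof.} The first claim follows from Theorems \ref{thm:minimax} and \ref{thm:size}. For the second, write $\tilde r(x)=\sum_iW_{ni}(x)Y_i$, with $0\le W_{ni}\le1$. Read $n$ binary digits of each $\|x-X_i\|^2$ on either side of the point. A circuit of polynomial size returns weights in $[0,1]$ that are within $n^{-2}$ of the $W_{ni}(x)$, unless some $\|x-X_i\|^2\ge2^n$. For $x=X$ this exception has probability at most $Cn2^{-n}$. Since $\|Y_i\|_4\le C$, the rounded estimate differs from $\tilde r$ by $O(n^{-2})$ in integrated mean square, and Theorem \ref{thm:nw} applies. $\Box$

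\begin{rmk}
For Brownian weights ($\tau=2$) and $\alpha=1$, under Assumption 4, reducing the risk from order $1/\log n$ to order $1/(\log n)^2$ requires size $\exp\{c(\log n)^2\}$. These are worst case, asymptotic statements, and the constants in our lower bounds are very small. They do not rule out efficient improvements in particular subclasses of $\M$.
\end{rmk}

\section{Proofs}
We call a nonnegative random variable \textit{negligible} if its expectation is at most $Cn^{-c}$ uniformly over $\M$. By Jensen's inequality its $\alpha$th power is then negligible too. For the lower bounds, fix a unit vector $u\in\Hs$ and put $c_1=\min\{B,M\}$. If $g:\F\to[0,1]$ is 1-Lipschitz, then
\begin{equation}\label{eqn:rg}
r(x)=c_1g(x)^\alpha u
\end{equation}
satisfies Assumption 1. We write $[z]=\max\{-1,\min\{z,1\}\}$, and $z_+,z_-\ge0$ for the positive and negative parts of $z$.

\medskip
\textit{Proof of the upper bounds in Theorems \ref{thm:nw} and \ref{thm:sq}.}
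Let $b_0(x)=EK(d(X_1,x)/H)$, $b_1(x)=E[K(d(X_1,x)/H)Y_1]$ and $\bar r=b_1/\max\{b_0,t\}$. Since $E(\epsilon_1|X_1)=0$, we have $\|b_1\|\le Bb_0$ and $\|b_1(x)-b_0(x)r(x)\|\le MH^\alpha b_0(x)$. Also $b_0(x)\ge\varphi_x(H/2)/2$. Lemma \ref{lem:basic} (iii) therefore gives
\[
L(\bar r)\le M^2H^{2\alpha}+Ct^c\le C(\log(1/t))^{-\alpha(\tau-1)} .
\]
If $b_0$ and $b_1$ are perturbed by $\Delta_0$ and $\Delta_1$, then $\bar r$ changes by at most $(\|\Delta_1\|+B|\Delta_0|)/t$. For queries of accuracy $1/Q$ and $t=Q^{-1/2}$ this is $O(Q^{-1/2})$, which proves the upper bound in Theorem \ref{thm:sq}.

For sample averages, replace each pair by $(X_i^{(m)},Y_i^{(m)})$, with $m=\lceil\sqrt n\rceil$ in this proof. The $i$th term of the numerator changes by at most $\|Y_i-Y_i^{(m)}\|+\|Y_i\|d(X_i,X_i^{(m)})/H$. The new terms have mean $b_1(x)$ and are $m$-dependent. The denominator is treated in the same way. By Lemma \ref{lem:basic} (i), uniformly in $x$,
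\[
E\|\Delta_1\|^2+E\Delta_0^2\le C(m^{-2\alpha\gamma}H^{-2}+m/n).
\]
By the choice of $\kappa$ this is at most $Ct^2n^{-c}$. $\Box$

\medskip
\textit{Proof of the upper bounds in Theorems \ref{thm:minimax} and \ref{thm:size}.}
Let $m,D,J$ be as in the definition of $\hat r$ and let $k=\dim\mathcal{P}_D\le m^{1/8}$. Then $\log|\mathcal{N}|\le kJ\log(3m^2)\le C\sqrt m$. Norms of functions of $Z$ are taken with the data held fixed.

\textit{Step 1: Let $E_1=\|X-U^*UX\|_2$ and $E_2=\|r(X)-V^*Vr(X)\|_2$. Up to negligible terms, $E_1^2\le CD^{-\tau}$ and $E_2^2\le CD^{-\alpha\tau}$.}

The polynomial $\Pi(r\circ h)$ takes values in a subspace $\Hs_0$ of dimension at most $k$, and $E\dist(r(X),\Hs_0)^2\le CD^{-\alpha\tau}$ by Lemma \ref{lem:basic} (iv). Let $P_0$ be the projection on $(I-V^*V)\Hs_0$. Then $V^*V+P_0$ is a projection whose range contains $\Hs_0$. The operator $\Sigma=E(Y_1\otimes Y_1)$ dominates $E(r(X)\otimes r(X))$, so
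\[
E_2^2\le CD^{-\alpha\tau}+\tr(P_0\Sigma).
\]
Let $\hat\Sigma=m^{-1}\sum_{i\le m}Y_{im}\otimes Y_{im}$, and let $\tilde\Sigma$ be the same average for the i.i.d.\ variables $Y_{im}^{(m)}$. The range of $P_0$ is orthogonal to the $J$ leading eigenvectors of $\hat\Sigma$. Thus
\[
\tr(P_0\Sigma)\le\frac kJ\tr\hat\Sigma+\|\hat\Sigma-\tilde\Sigma\|_{\rm tr}+\sqrt k\,\|\tilde\Sigma-\Sigma\|_{\rm HS}.
\]
Since $\|y\otimes y-y'\otimes y'\|_{\rm tr}\le(\|y\|+\|y'\|)\|y-y'\|$, the right side has expectation at most $C(k/J+m^{-\alpha\gamma}+\sqrt{k/m})$, so it is negligible. For $E_1$ use the same argument with $F=h$, $\beta=1$ and $\|X\|_4\le C$.

\textit{Step 2: Some candidate $f$ in (c) has $L(f)\le CD^{-\alpha\tau}$, up to a negligible term.}

Choose $p,q\in\mathcal{N}$ within $1/m$ of $U\Pi h$ and $V\Pi(r\circ h)$. Then
\begin{equation}\label{eqn:pq}
a_1:=\|p(Z)-UX\|_2\le CD^{-\tau/2},\qquad a_2:=\|q(Z)-Vr(X)\|_2\le CD^{-\alpha\tau/2}.
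\end{equation}
The map $y\mapsto Vr(U^*y)$ competes in the definition of $f_{p,q}$, and $\|U^*p(Z)-X\|_2\le a_1+E_1$. Hence $\|f_{p,q}(p(Z))-q(Z)\|_2\le M(a_1+E_1)^\alpha+a_2$. Because $f_{p,q}$ is itself H\"older continuous,
\[
\|V^*f_{p,q}(UX)-r(X)\|_2\le E_2+Ma_1^\alpha+M(a_1+E_1)^\alpha+2a_2 ,
\]
and the claim follows from Step 1.

\textit{Step 3: The selection in (c) adds only a negligible term.}

Let $\mathcal{G}$ be a family of at most $|\mathcal{N}|^2$ real functions on $\F\times\Hs$, determined by $U$ and $V$, with $|g(x,y)|\le C(1+\|y\|)$ and
\[
|g(x,y)-g(x',y')|\le C(1+\|y\|)\|x-x'\|^\alpha+C\|y-y'\| .
\]
Write $\bar g$ for the integral of $g$ under the law of $(X_1,Y_1)$. We claim that
\begin{equation}\label{eqn:dev}
\max_{g\in\mathcal{G}}\Big|\frac1m\sum_{i=m+1}^{2m}g(X_{im},Y_{im})-\bar g\Big|\quad\mbox{is negligible.}
\end{equation}
By Lemma \ref{lem:basic} (i), passing to the pairs $(X_{im}^{(m)},Y_{im}^{(m)})$ changes the maximum by a variable with mean at most $Cm^{-\alpha\gamma}$. For $i>m$ these pairs are i.i.d.\ and independent of $(U,V)$. Symmetrization and the maximal inequality for finitely many Rademacher sums \cite{blm13} bound the expectation of the new maximum by $C(\log(2|\mathcal{G}|)/m)^{1/2}\le Cm^{-1/4}$. This proves (\ref{eqn:dev}).

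Apply (\ref{eqn:dev}) to $g(x,y)=\|f(x)\|^2-2\langle f(x),y\rangle$, where $f$ runs over the candidates. Here $\bar g=L(f)-E\|r(X)\|^2$. With Step 2 we obtain $L(\hat r)\le C(\log n)^{-\alpha\tau}+\Delta_n$, with $\Delta_n$ negligible. This gives the risk bound. Along the powers of two, $(\log n)^{\alpha\tau}E\Delta_n$ is summable, which gives the almost sure bound.

\textit{Step 4: The estimate can be reduced to size $S$.}

Let $T=\lfloor S^{1/3}\rfloor$ and $g_\Gamma(y)=\min\{\dist(y,\Gamma),1\}$. For each $p\in\mathcal{N}$ choose a set $\Gamma_p\subset\R^J$ of at most $T$ points that minimizes $\|g_\Gamma(p(Z))\|_2$ to within $1/m$. Take the $p$ of (\ref{eqn:pq}) and compare $\Gamma_p$ with the image under $U$ of the set in Lemma \ref{lem:basic} (ii). This gives
\[
\|g_{\Gamma_p}(UX)\|_2\le2a_1+1/m+C(\log T)^{-(\tau-1)/2}.
\]
Let $\hat\Gamma$ minimize $\sum_{i=m+1}^{2m}g_\Gamma(UX_{im})^2$ among the sets $\Gamma_p$. By (\ref{eqn:dev}),
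\[
Eg_{\hat\Gamma}(UX)^2\le C(\log n)^{-\tau}+C(\log S)^{-(\tau-1)},
\]
where the expectation now includes the data. In the formula for $\hat r(x)$, replace $Ux$ by its nearest point in $\hat\Gamma$, breaking ties by index. The value changes by at most $Cg_{\hat\Gamma}(Ux)^\alpha$, so the new estimate has the risk stated in Theorem \ref{thm:size}. The nearest point is determined by at most $T^2$ half-space tests, so the size is $O(T^2)$, which is at most $S$ for large $S$. $\Box$

\medskip
\textit{Proof of the lower bounds in Theorems \ref{thm:nw} and \ref{thm:minimax}.}
Let $D=\lceil1000\log n\rceil$. Take vectors $e_s\in\F$ indexed by $s\in\{\pm1\}^D$. In the Hilbert case they are orthonormal, $x_s=\langle x,e_s\rangle$, and arrays indexed by $s$ carry the $\ell^2$ norm. In $C[0,1]$ they are tent functions of height one with disjoint supports, $x_s$ is the value of $x$ at the peak of $e_s$, and arrays carry the $\ell^\infty$ norm. In the two cases define, respectively,
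\[
\Psi_s(z)=\prod_{j=1}^D\sin\Big(\frac\pi4(1+[s_jz_{j+1}])\Big),\qquad
\Psi_s(z)=\Big(1-\frac{100}D\sum_{j=1}^D(s_jz_{j+1})_-\Big)_+ .
\]
Both arrays are nonnegative and have norm one. Put $\Delta^2=\sum_{j=2}^{D+1}(z_j-z_j')^2$. In the first case
\[
\langle\Psi(z),\Psi(z')\rangle=\prod_{j=2}^{D+1}\cos\Big(\frac\pi4([z_j]-[z_j'])\Big)\ge1-\frac{\Delta^2}2 ,
\]
so $\|\Psi(z)-\Psi(z')\|\le\Delta$. In the second case $\|\Psi(z)-\Psi(z')\|\le100\Delta/\sqrt D$. Hence, for any signs $\sigma_s$, the map
\[
h(z)=\delta\,[z_1]\sum_s\sigma_s\Psi_s(z)e_s
\]
satisfies Assumption 2, with $\delta^2=cD^{-\tau}\le1$ in the first case and $\delta^2=cD^{1-\tau}\le1$ in the second. Define $r$ by (\ref{eqn:rg}) with $g(x)=\min\{\|((\sigma_sx_s)_+)_s\|,1\}$. Then $g(h(z))=\delta[z_1]_+$, whatever the signs are. We draw the $\sigma_s$ independently and uniformly.

Call $j\in\{2,\ldots,D+1\}$ separating for $z,z'$ if one of $z_j,z_j'$ is at least 1 and the other is at most $-1$. If at least $D/50$ indices are separating, then in both cases $\Psi(z)$ and $\Psi(z')$ have disjoint supports. For $Z$ and $Z_i$ the number of separating indices is binomial, with success probability greater than $1/20$. By Hoeffding's inequality it is below $D/50$ with probability at most $e^{-0.0018D}\le n^{-1.8}$. Let $\mathcal{E}$ be the event that $|\zeta_1|\ge1$ and that the support of $\Psi(Z)$ is disjoint from those of $\Psi(Z_1),\ldots,\Psi(Z_n)$. Then $P(\mathcal{E})\ge1/4$ for large $n$.

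Now change the sign of $\zeta_1$, and of $\sigma_s$ for all $s$ in the support of $\Psi(Z)$. This preserves the joint law and the event $\mathcal{E}$. On $\mathcal{E}$ it changes neither $X$ nor the data, but it exchanges the values $0$ and $c_1\delta^\alpha u$ of $r(X)$. So the average risk of any estimate is at least $c_1^2\delta^{2\alpha}/16$. $\Box$

\medskip
The two remaining lower bounds use Lemma \ref{lem:embed} below. It turns two maps $T^+,T^-$, each coordinate of which depends on few variables, into a predictor
\begin{equation}\label{eqn:two}
X=\delta\,[\zeta_1]_+T^++\delta\,[\zeta_1]_-T^-
\end{equation}
that satisfies Assumption 2. The regression function will reveal which of the two maps was used.

\medskip
\textit{Proof of the lower bound in Theorem \ref{thm:sq}.}
Let $\T=\R/\mathbb{Z}$, $q=10^4$, $N=2D$ and $D=\lceil3(\log Q)/c_2\rceil$, with $c_2$ from Lemma \ref{lem:query}. For each row $i\le N$ draw four indices independently and uniformly from $\{1,\ldots,D\}$, and let $A_{ij}$ be the number of times that $j$ is drawn in row $i$. Let $\theta$ be uniform on $\T^D$, let $\eta,\eta'$ be uniform on $[-1/q,1/q]^N$, all independent, and put
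\begin{equation}\label{eqn:W}
W=A\theta+\eta+\eta'\in\T^N .
\end{equation}
For $y\in\T^N$ let $\mathbf{e}(y)=N^{-1/2}(e^{2\pi\mathrm{i}y_i})_{i\le N}$, a unit vector in $\mathbb{C}^N$. Draw $v^+,v^-$ independently and uniformly from $\T^N$, and set $T^\pm=\mathbf{e}(v^\pm+W)$. The unknown parameter is $(A,v^+,v^-)$. We generate each coordinate of $\theta,\eta,\eta'$ from one normal variable through the normal distribution function. Then Lemma \ref{lem:embed} applies, with $5D$ variables, $\ell=6$ and an absolute $\Lambda$. It gives (\ref{eqn:two}) with $\delta^2=cD^{1-\tau}$, the same for all parameters. Let $\mathcal{C}$ consist of the nonnegative multiples of the values of $T^-$, and define $r$ by (\ref{eqn:rg}) with
\[
g(x)=\min\{\dist(x,\mathcal{C}),\,8\|x\|/q,\,1\}.
\]

\textit{Step 1: With probability tending to one as $Q\to\infty$, the parameter is such that $g(X)=8\delta[\zeta_1]_+/q$ identically.}

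For $y\in\T^N$ let $|y|$ be the average distance of its coordinates from the integers. For uniform $y$ we have $P(|y|\le10/q)\le(20N/q)^N/N!\le(20e/q)^N$. So, outside an event of probability $(400e^2/q)^D\to0$, we have $|v^+-v^-+A\vartheta|>10/q$ at all $q^D$ points $\vartheta$ of the grid of mesh $1/q$ in $\T^D$. Rounding to the grid changes each coordinate of $A\vartheta$ by at most $2/q$, and the $\eta$ terms of two realizations of $W$ contribute at most $4/q$. Hence $|(v^++W)-(v^-+W')|\ge4/q$ for any two realizations $W,W'$.

Since $|e^{2\pi\mathrm{i}s}-1|\ge4|s|$ for $|s|\le1/2$, each value of $T^+$ is at distance at least $16/q$ from each value of $T^-$. Unit vectors $x,x'$ satisfy $\|x-x'\|\le2\|x-sx'\|$ for all $s\ge0$. Thus $\dist(T^+,\mathcal{C})\ge8/q$, and the claim follows.

\textit{Step 2: With probability tending to one, all queries at the point $X$ can be answered without reference to the parameter.}

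Put $r_0=c_1(8\delta[\zeta_1]_+/q)^\alpha u$. Let $E_0$ be the expectation for the reference pair
\[
\big(\delta\,|[\zeta_1]|\,\mathbf{e}(W_0),\ r_0+\epsilon\big),
\]
where $W_0$ is uniform on $\T^N$, $\epsilon$ has the law of the noise, and $\zeta_1,W_0,\epsilon$ are independent. We answer a query $\phi$ by $E_0\phi$ if this is admissible, and by its true expectation otherwise. Let $\phi^\pm(y)$ be the reference expectation of $\phi$ given $W_0=y$ and $\sign\zeta_1=\pm1$. These functions are bounded by $C$. On the event in Step 1, the true expectation differs from $E_0\phi$ by
\begin{equation}\label{eqn:diff}
\frac12\sum_\pm\Big(\int\phi^\pm(v^\pm+w)\,P_A(dw)-E\phi^\pm(W_0)\Big),
\end{equation}
where $P_A$ is the law of $W$ given $A$.

Let $X$ be generated from $(\zeta_1,\theta,\eta,\eta')$, and put $\tilde v^\pm=v^\pm+A\theta$. Since $P_A$ is invariant under translation by $A\theta$, we may replace $v^\pm$ by $\tilde v^\pm$ in (\ref{eqn:diff}). The pair $(\tilde v^+,\tilde v^-)$ is uniform and independent of $(A,\zeta_1,\eta,\eta')$, and $X$ is a function of $(\tilde v^+,\tilde v^-,\zeta_1,\eta,\eta')$. Therefore $(X,\tilde v^+,\tilde v^-)$ is independent of $A$.

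Consider the reference run of the procedure at $X$, in which every answer is $E_0\phi$. Its queries depend on $X$ only. Conditionally on $(X,\tilde v^+,\tilde v^-)$ we can apply Lemma \ref{lem:query} to $\phi^\pm(\tilde v^\pm+\cdot)$. By Markov's inequality, the probability that (\ref{eqn:diff}) has norm greater than $1/Q$ for some query of this run is at most $P(\mathcal{A}^c)+CQ^2e^{-c_2D}\to0$. If this does not happen and the event in Step 1 holds, the actual run coincides with the reference run.

\textit{Step 3: The reference run fails with probability bounded away from zero.}

Since $\tilde v^\pm$ are uniform, the direction of $X$ is independent of $\zeta_1$. So the sign of $\zeta_1$ is independent of $(X,|\zeta_1|)$. The output of the reference run is a function of $X$. It is therefore at distance at least $c_1(8\delta/q)^\alpha/2$ from $r_0$ with probability at least $P(|\zeta_1|\ge1)/2$. By Steps 1 and 2, the same holds for the actual output and $r(X)$, up to a probability tending to zero. The loss averaged over the parameter is thus at least $c\delta^{2\alpha}\ge c(\log Q)^{-\alpha(\tau-1)}$. $\Box$

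\medskip
\textit{Proof of the lower bound in Theorem \ref{thm:size}.}
Since $R_{n,S}\ge R_n$, it suffices to find one model in which every $f$ of size at most $S$ has $L(f)\ge c(\log S)^{-\alpha(\tau-1)}$. Let $D=\lceil4(\log_2S)/c_0\rceil$, $N=12D$, and take $G$ from Assumption 4. By Hoeffding's inequality and $2^{2D}e^{-N/8}<1$, there is $v\in\{\pm1\}^N$ such that $G(s)$ and the coordinatewise product $vG(s')$ differ in at least $N/4$ places for all $s,s'$.

Let $\mathcal{J}_i$ be the set of inputs on which $G_i$ depends. For $z\in\R^D$ put
\[
a_i(z)=\prod_{j\in\mathcal{J}_i}\min\{32\ell|z_j|,1\},\qquad T^-(z)=N^{-1/2}\big(a_i(z)G_i(\sign z)\big)_{i\le N},
\]
and $T^+=vT^-$. The product $a_i(z)G_i(\sign z)$ vanishes whenever $z_j=0$ for some $j\in\mathcal{J}_i$, so it is $32\ell$-Lipschitz in each variable. Lemma \ref{lem:embed} gives (\ref{eqn:two}) with $\delta^2=cD^{1-\tau}$. Let $\mathcal{C}=\{\delta N^{-1/2}G(s):s\in\{\pm1\}^D\}$, and define $r$ by (\ref{eqn:rg}) with
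\[
g(x)=\min\{(\dist(x,\mathcal{C})-\delta/4)_+,\ \delta/2\}.
\]

Let $\mathcal{E}$ be the event that $|\zeta_1|\ge1$ and $\sum_i(1-a_i)^2\le N/16$. Since $P(a_i\ne1)\le1/32$, Markov's inequality and independence give $P(\mathcal{E})\ge P(|\zeta_1|\ge1)/2$. Condition on the absolute values of all the normal variables. They determine $\mathcal{E}$ and the $a_i$, and they leave the signs independent and uniform. On $\mathcal{E}$ we have $X=\delta N^{-1/2}(a_iy_i)_{i\le N}$, where $y=G(s)$ if $\zeta_1<0$, $y=vG(s)$ if $\zeta_1>0$, and $s$ is uniform. Moreover $X$ is within $\delta/4$ of $\delta N^{-1/2}y$. By the choice of $v$, we get $g(X)=0$ in the first case and $g(X)=\delta/2$ in the second.

Let $f$ have size at most $S$, and consider the test $I\{\langle f(X),u\rangle\ge c_1(\delta/2)^\alpha/2\}$ as a function of $y\in\{\pm1\}^N$. Any linear threshold function of $k$ bits can be written with integer weights of $O(k\log k)$ bits \cite{muroga71}, and so has a circuit with $O(k^3)$ gates. As $\|X\|$ does not depend on $y$, each $w(X)$ in (\ref{eqn:bits}) is affine in $y$. After its coefficients are reduced modulo 2, the bit $\lfloor w(X)\rfloor\bmod2$ is the parity of $O(N)$ threshold functions. The final comparison is a threshold function of the output bits. Hence the test has a circuit with $O(SN^4+S^3)$ gates. For large $S$ this is at most $2^{c_0D}$, even after multiplication of the input by $v$.

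Applying Assumption 4 twice, the probabilities that the test accepts $G(s)$ and $vG(s)$ differ by at most $1/2$. So it gets the sign of $\zeta_1$ wrong with conditional probability at least $1/4$. When it does, $\|f(X)-r(X)\|\ge c_1(\delta/2)^\alpha/2$. Thus $L(f)\ge c\delta^{2\alpha}$. $\Box$

\begin{lem}\label{lem:embed}
Let $T^\pm=N^{-1/2}(t_1^\pm,\ldots,t_N^\pm)$, where $t_i^\pm:\R^k\to\mathbb{C}$ are bounded by one and $\Lambda$-Lipschitz in each variable. Suppose that $t_i^+$ and $t_i^-$ depend only on a set $\mathcal{J}_i$ of at most $\ell$ variables. Identify $\mathbb{C}^N$ with a $2N$-dimensional subspace of $\F$. If $T^\pm$ are evaluated at $\zeta_2,\ldots,\zeta_{k+1}$ in a suitable order, then (\ref{eqn:two}) satisfies Assumption 2 with $\delta^2=ck^{1-\tau}\le1$, where $c$ depends only on $\ell,\Lambda,\tau$ and $C_0$.
\end{lem}
\textit{Proof.} Order the variables by decreasing number of sets $\mathcal{J}_i$ that contain them. The $j$th then lies in at most $\ell N/j$ sets. By the Cauchy-Schwarz inequality,
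\[
\|T^\pm(z)-T^\pm(z')\|^2\le\frac{\ell\Lambda^2}N\sum_i\sum_{j\in\mathcal{J}_i}(z_j-z_j')^2\le\ell^2\Lambda^2\sum_{j=1}^k\frac{(z_j-z_j')^2}j .
\]
So the map $h$ given by (\ref{eqn:two}) has $h(0)=0$ and
\[
\|h(z)-h(z')\|^2\le2\delta^2(z_1-z_1')^2+2\delta^2\ell^2\Lambda^2\sum_{j=1}^k\frac{(z_{j+1}-z_{j+1}')^2}j .
\]
Since $\tau>1$, we have $j\lambda_{j+1}\ge C_0^{-1}2^{-\tau}k^{1-\tau}$ for $j\le k$, and (\ref{eqn:lip}) follows. $\Box$

\begin{lem}\label{lem:query}
Let $A$ and $W$ be as in (\ref{eqn:W}), and let $W_0$ be uniform on $\T^N$. There are an absolute constant $c_2>0$ and an event $\mathcal{A}$ determined by $A$, with $P(\mathcal{A})\to1$ as $D\to\infty$, such that for all large $D$ and every measurable $\phi$ from $\T^N$ to the unit ball of a separable Hilbert space,
\[
E\Big[I_{\mathcal{A}}\,\big\|E(\phi(W)|A)-E\phi(W_0)\big\|\Big]\le e^{-c_2D}.
\]
\end{lem}
\textit{Proof.} Let $\mathcal{A}$ be the event that in every nonempty set of at most $D/3000$ rows some index is drawn exactly once. If this fails for a given set of $s$ rows, then at least $2s$ of its $4s$ draws repeat an earlier one. That has probability at most $2^{4s}(4s/D)^{2s}$. Hence
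\[
P(\mathcal{A}^c)\le\sum_{1\le s\le D/3000}\Big(\frac{2eD}s\Big)^s\Big(\frac{16s}D\Big)^{2s}=\sum_{1\le s\le D/3000}\Big(\frac{512es}D\Big)^s .
\]
The $s$th term is at most $2^{-s}$ and tends to zero, so $P(\mathcal{A}^c)\to0$.

Let $\phi=\sum_R\phi_R$, $R\subset\{1,\ldots,N\}$, be the Hoeffding decomposition under the uniform law. The term $\phi_R$ depends only on the coordinates in $R$, integrates to zero in each of them, and is bounded by $2^{|R|}$. It collects the Fourier terms whose frequency has support $R$. Fix $0<\omega\le1/3000$. On $\mathcal{A}$, if $0<|R|\le\omega D$, some $\theta_j$ enters exactly one $W_i$ with $i\in R$, and does so with coefficient one. Given $A$, this $W_i$ is uniform and independent of the other coordinates in $R$. So $E(\phi_R(W)|A)=0$. With
\[
\chi(y)=\sum_{|R|>\omega D}E\phi_R(y+\eta'),
\]
the expectation in the lemma is therefore at most $E\|\chi(A\theta+\eta)\|$.

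Let $b_k=\sin(2\pi k/q)/(2\pi k/q)$ be the Fourier coefficients of the law of $\eta_1$. Then $\rho:=\sup_{k\ne0}|b_k|<1$ and $\sum_kb_k^2=q/2$. Parseval's identity and the bounds on the terms of low order give
\[
\|\chi\|_{L^2(\T^N)}\le\rho^{\omega D},\qquad\sup\|\chi\|\le1+\sum_{s\le\omega D}2^s\binom{2D}s\le2(4e/\omega)^{\omega D}.
\]

We now condition on $\theta$ instead of $A$. The coordinates of $A\theta+\eta$ are then i.i.d., and their density has squared $L^2$ norm $1+\Delta(\theta)^8$, where
\[
\Delta(\theta)=\Big(\sum_{k\ne0}b_k^2\,\Big|\frac1D\sum_{j=1}^De^{2\pi\mathrm{i}k\theta_j}\Big|^8\Big)^{1/8}.
\]
By the Cauchy-Schwarz inequality, $E(\|\chi(A\theta+\eta)\|\,|\,\theta)\le\rho^{\omega D}\exp\{D\Delta(\theta)^8\}$. We have $E\Delta(\theta)^8\le q/(2D)$. By the triangle inequality in weighted $\ell^8$, changing one $\theta_j$ changes $\Delta(\theta)$ by at most $2(q/2)^{1/8}/D\le6/D$. For fixed $s>0$ and large $D$, the bounded differences inequality \cite{blm13} gives $P(\Delta(\theta)>2s)\le e^{-s^2D/18}$. Taking $\omega=s^4$, we conclude that
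\[
E\|\chi(A\theta+\eta)\|\le\exp\{D(s^4\log\rho+256s^8)\}+2\exp\{D(s^4\log(4e/s^4)-s^2/18)\}.
\]
Both exponents are negative if $s$ is a small enough absolute constant. $\Box$

\end{document}
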